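# The Optimum Number of Bits per Sensor for Bandwidth-Constrained Estimation of a High-Dimensional Gaussian Mean

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many bits a sensor should transmit when a $d$-dimensional mean is estimated in white Gaussian noise of variance $\sigma^2$, sensors are plentiful, and the total number of bits is constrained. We minimize the per-bit Cramér–Rao bound of Ribeiro and Giannakis over all randomized vector quantizers and prefix codes, with message lengths averaged under a Gaussian weight of signal-to-noise ratio $\gamma$. Let $C_0=d^2\sigma^2/(2\ln2)$ and $\kappa=\gamma/(1+\gamma)$. For fixed $\gamma$ and $d\to\infty$, the minimum without feedback is $C_0[1+(1+o(1))(9\kappa\ln d/d)^{1/3}]$. Every design attaining this expansion spends almost all of its bits on messages of length asymptotic to $(\kappa d^2\ln d/3)^{1/3}/\ln2$. With unrestricted interaction, the relative excess over $C_0$ becomes $\sqrt{\ln d/d}$ and the optimum length becomes $\sqrt{d\ln d}/(2\ln2)$. Finally, without feedback, requiring a concave log-likelihood costs at least an explicit factor $\Pi(\gamma)\ge1+\ln(1+\gamma)$ over $C_0$ in every dimension. This factor is exact as $d\to\infty$.**

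***Index Terms*—Distributed estimation, Fisher information, vector quantization, wireless sensor networks.**

## I. Introduction

A wireless sensor network with a limited bit budget can collect short messages from many sensors or long messages from a few. Ribeiro and Giannakis [18] turned this choice into an optimization problem by introducing the per-bit Cramér–Rao lower bound (CRLB), which is the average message length times the worst-case CRLB of one message. For a scalar mean and uniform quantizers, they proved that an optimum step exists. Their design has a concave log-likelihood, and its messages have about $\frac12\log_2(1+\gamma)$ bits plus a constant, where $\gamma$ is the signal-to-noise ratio (SNR). This leaves open the best per-bit CRLB over all quantizers, the message length that attains it, and whether concavity costs anything.

Later work found the minimax rates up to constant factors [3], [5], [7]. In particular, periodic quantizers can avoid a per-sensor cost that grows with the parameter range [5], [7], [13]. One-bit efficiency is studied in [12], and conditions favoring binary quantizers appear in [19]. For a $d$-dimensional mean, an inequality of Barnes and Özgür [4] implies that the per-bit CRLB is at least $C_0=d^2\sigma^2/(2\ln2)$. The same constant arises from long-block coding in the Gaussian CEO problem [17]. These results do not single out a message length in high dimension, because a wide range of lengths perform alike to first order.

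The problem is also related to Wyner–Ziv coding [21], with the parameter acting as side information. Second-order achievability bounds for that problem are given in [16], [20]. Exact second-order rates were obtained recently by Zhou for discrete sources [25], and by Xu and Zhou for Gaussian sources (see [8, Lemma 66]). They concern fixed-length codes, a fixed rate per dimension, and a fixed excess-distortion probability. Here the lengths are variable, the criterion is an expectation, and the optimum rate per dimension tends to zero. We therefore need a converse that is uniform over all message lengths and dimensions.

We begin with bounds on the information in a single message (Section III). These show that *without feedback, the logarithmic dependence on the SNR in [18] cannot be avoided by any design with a concave log-likelihood*, and they give the exact penalty as $d\to\infty$ (Section IV). We then drop concavity and prove our main result: the two-term expansion of the minimum per-bit CRLB, and the fact that *without feedback the optimum number of bits per sensor grows as $(d^2\ln d)^{1/3}$* (Section V). Next, we show that *with unrestricted interaction it grows as $(d\ln d)^{1/2}$* (Section VI). Both laws hold at fixed SNR as $d\to\infty$, with exact constants. Section VII concludes the paper.

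## II. Problem Statement

Sensor $n$ observes

$$x(n)=\theta+w(n),\qquad n=0,\ldots,N-1, \tag{1}$$

where $\theta\in\mathbf R^d$ and the $w(n)\sim\mathcal N(0,\sigma^2I)$ are independent. The weight function $W$ is the $\mathcal N(0,\gamma\sigma^2I)$ density, with $\gamma>0$, and $\kappa:=\gamma/(1+\gamma)$. We set $\sigma=1$, since all variances scale with $\sigma^2$.

A *design* consists of a random seed $S$ and, for each seed value $s$, a quantizer. On observing $x$, this quantizer sends the binary string $m$ with probability $f_{s,m}(x)$. For each $s$, the possible strings are nonempty and form a prefix-free set. The quantizers are otherwise arbitrary measurable rules.

Each sensor has its own seed, independent of all observations and known to the fusion center. The law of $S$ plays the role of the thresholds and frequencies in [18]. A network of nonidentical sensors is covered by letting $S$ include a uniformly chosen sensor index.

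Let $M$ be the message and $|M|$ its length. The likelihood and the Fisher information matrix are

$$p_{s,m}(\theta):=\mathrm E f_{s,m}(\theta+w),\qquad J(\theta):=\mathrm E_\theta\big[\nabla\ln p_{S,M}(\theta)\,\nabla\ln p_{S,M}(\theta)^T\big]. \tag{2}$$

Unless stated otherwise, expectations without a subscript include an average over $\theta\sim W$. The following is the vector form of [18, Definition 1].

*Definition 1:* For a design with $\bar N_t:=\mathrm E|M|<\infty$, the per-bit CRLB is

$$C_b:=\bar N_t\,\sup_{\theta\in\mathbf R^d}\operatorname{tr}J^{-1}(\theta). \tag{3}$$

We also allow $\gamma=\infty$, which means that $\bar N_t:=\sup_\theta\mathrm E_\theta|M|$ and $\kappa:=1$.

*Definition 2:* For $\gamma<\infty$, a sequence of designs indexed by $d$ *uses $b_d$ bits per sensor* if, for every $\zeta>0$,

$$\mathrm E\big[\,|M|\,\mathbf 1\{\,||M|/b_d-1|>\zeta\,\}\big]=o(\bar N_t). \tag{4}$$

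For finite $\gamma$, put

$$\ell:=\bar N_t\ln2,\qquad \bar j:=\tfrac12\mathrm E\operatorname{tr}J(\theta),\qquad \Omega:=\ell-\bar j,\qquad C_0:=\frac{d^2}{2\ln2}. \tag{5}$$

Since $\operatorname{tr}J^{-1}\ge d^2/\operatorname{tr}J$, Jensen's inequality gives

$$C_b\ \ge\ \bar N_t\,\mathrm E\operatorname{tr}J^{-1}(\theta)\ \ge\ C_0\,\frac{\ell}{\bar j}\ =\ C_0\Big(1+\frac{\Omega}{\bar j}\Big). \tag{6}$$

All our converses bound the ratio $\ell/\bar j$. They therefore apply to the weighted CRLB as well as to the worst-case CRLB. The next proposition relates these quantities to the mean-square error (MSE) of actual estimators.

*Proposition 1:* Let $\gamma<\infty$, and let $N_b$ be the expected total number of transmitted bits.

a) If the Fisher matrix of all the received data has mean trace at most $(2\ln2)N_b/K$, then every estimator, biased or not, satisfies

$$\mathrm E\|\hat\theta-\theta\|^2\ge\Big[\frac{N_b}{KC_0}+\frac1{\gamma d}\Big]^{-1}.$$

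b) For every design with $C_b<\infty$, there are estimators that use $N$ sensors of this design, $o(N)$ further sensors, and no feedback, such that

$$\limsup_{N\to\infty}\ N_b\sup_\theta\mathrm E_\theta\|\hat\theta-\theta\|^2\le C_b.$$

*Proof:* See Appendix A.

## III. Information Carried by a Single Message

In this section, the pair $(\theta,S)$ may have any joint law independent of $w$. This generality will be needed when we allow feedback. Define

$$y:=-\ln p_{S,M}(\theta),\quad v:=-\nabla y,\quad A:=\nabla^2y,\quad j:=\tfrac12\|v\|^2,\quad \lambda:=|M|\ln2, \tag{7}$$

with derivatives taken in $\theta$. In agreement with (5), write $\ell=\mathrm E\lambda$, $\bar j=\mathrm Ej$ and $\Omega=\ell-\bar j$. Also let $H:=\mathrm Ey$.

Let $\varphi$ be the standard normal density on $\mathbf R^d$. Given $(\theta,S,M)$, the noise has density $e^yf_{S,M}(\theta+z)\varphi(z)\le e^y\varphi(z)$. Differentiating (2) shows that this density has mean $v$ and covariance $I-A$. Consequently $J(\theta)\preceq I$, and

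$$\mathrm E\big[\|w\|^2-d\,\big|\,\theta,S,M\big]=2j-\operatorname{tr}A. \tag{8}$$

Kraft's inequality gives the first of the following bounds, and the second is a rearrangement of it:

$$\mathrm Ee^{y-\lambda}\le1,\qquad \mathrm E\,\omega(y-\lambda)\le\ell-H,\qquad\text{where }\ \omega(t):=e^t-1-t\ge0. \tag{9}$$

*Lemma 1:* Let $\nu\le e^y\varphi$ be a probability density with mean $v$ and covariance $I-A$, and let $j=\|v\|^2/2$. Then:

a) $y\ge j-\frac12\operatorname{tr}A-\frac12\ln\det(I-A)\ge j$.

b) For every $h\in[0,1]$, $\ y\ge j+\frac h2\operatorname{tr}A-\frac{dh^2}4+\frac12(\ln j-4)_+$.

c) If $j\ge\frac12$, then $y\ge j+0.01$.

*Proof:* See Appendix B.

Part a) is the standard maximum-entropy bound. Without its last term, part b) is a dimensional inequality of the type studied in [2]. We need the dimensional and logarithmic losses to hold simultaneously, so that they can be added.

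*Proposition 2:* Let $d\ge3$, $T:=(\ln d)^{1/4}$ and $\psi(t):=\min(t/d,1/2)$. Then

$$\Omega\ge0.01,\qquad \mathrm E|\lambda-j|\le201\,\Omega, \tag{10}$$

and

$$H-\bar j\ \ge\ \Big(1-\frac1T\Big)\mathrm E[j\psi(j)]+\frac12\mathrm E(\ln j-4)_+-\frac{T\bar j}{\sqrt d}-\frac1T. \tag{11}$$

*Proof:* See Appendix B.

The quantity $\Omega$ counts the nats per message that are not converted into Fisher information. It is the sum of the two nonnegative terms $\ell-H$ and $H-\bar j$. The first bound in (10) lets us absorb additive errors into multiples of $\Omega$. This matters for designs that mix frequent short messages with rare long ones.

## IV. Designs With a Concave Log-Likelihood

Call a design *concave* if $\ln p_{s,m}(\theta)$ is concave for every message that can occur. This is the condition for the log-likelihood to be concave whatever data are received. It holds for all quantizers with convex cells [9], including those of [18]. Define

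$$\Pi(\gamma):=\inf_{0<a<1}\ \frac1a\ln\frac{1+\gamma a}{1-a}. \tag{12}$$

*Theorem 1:* Let $0<\gamma<\infty$. In every dimension $d$, the infimum $C_b^{\rm cc}$ of the per-bit CRLB over concave designs satisfies

$$\Pi(\gamma)\ \le\ \frac{C_b^{\rm cc}}{C_0}\ \le\ \inf_{0<a<1}\frac1a\Big[\ln\frac{1+\gamma a}{1-a}+\Gamma_d\Big], \tag{13}$$

where $\Gamma_d$ depends only on $d$ and tends to zero. In particular, $C_b^{\rm cc}/C_0\to\Pi(\gamma)$ as $d\to\infty$.

*Proof:* We use the inverse logarithmic Sobolev inequality [1], [6]. It states that a log-concave probability density $e^{-\Phi}$ on $\mathbf R^d$, with differential entropy $\mathsf h$, satisfies

$$\int e^{-\Phi}\ln\det\nabla^2\Phi\ \le\ d\ln(2\pi e)-2\mathsf h. \tag{14}$$

For a concave design, $0\preceq A\prec I$. The posterior of $\theta$ given $(S,M)$ is then log-concave, with $\nabla^2\Phi=\gamma^{-1}I+A$. The prior has entropy $\frac d2\ln(2\pi e\gamma)$, so (14) yields the mutual information bound

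$$\mathsf I(\theta;M|S)\ge\tfrac12\mathrm E\ln\det(I+\gamma A).$$

By (8), $\mathrm E\operatorname{tr}A=2\bar j$. Lemma 1-a) therefore gives $H\ge-\frac12\mathrm E\ln\det(I-A)$. The length $\ell$ is at least the entropy of $M$ given $S$, which equals $\mathsf I(\theta;M|S)+H$. If $a_1,\ldots,a_d$ are the eigenvalues of $A$, we obtain

$$\ell\ \ge\ \frac12\mathrm E\sum_{i=1}^d\ln\frac{1+\gamma a_i}{1-a_i}\ \ge\ \frac{\Pi(\gamma)}2\,\mathrm E\operatorname{tr}A\ =\ \Pi(\gamma)\,\bar j.$$

Together with (6), this proves the lower bound.

For the upper bound, use a subtractively dithered lattice quantizer, with the dither as the seed. Its Voronoi cells are convex. Let a cell have volume $\mathcal V$, second moment $\tau^2$ per dimension, and normalized second moment $G_d=\tau^2\mathcal V^{-2/d}$. The reconstruction is $x+e$, where $e$ is uniform on the cell and independent of $x$. The entropy of the index given the dither is $\mathsf h(x+e)-\ln\mathcal V$ [22], [23]. A prefix code adds at most one bit, so

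$$\ell\le\frac d2\Big[\ln\frac{1+\gamma+\tau^2}{\tau^2}+\Gamma_d\Big],\qquad \Gamma_d:=\ln(2\pi eG_d)+\frac{2\ln2}d.$$

There are lattices with $G_d\to1/(2\pi e)$ [23]. The reconstruction is unbiased for $\theta$, so $\operatorname{tr}J^{-1}(\theta)\le d(1+\tau^2)$ for every $\theta$. Setting $a=1/(1+\tau^2)$ completes the proof. □

*Remark 1:* Since $\ln(1+\gamma a)\ge a\ln(1+\gamma)$ and $-\ln(1-a)\ge a$, we have $\Pi(\gamma)\ge1+\ln(1+\gamma)$. Taking $a$ close to one in (13) then shows that, for each fixed $d$,

$$C_b^{\rm cc}\sim\tfrac12d^2\log_2\gamma\qquad(\gamma\to\infty).$$

For $d=1$, this shows that the term $\frac12\log_2(1+\gamma)$ of [18, eq. (46)] is present in the per-bit CRLB of every concave design.

*Remark 2:* The logarithm in (12) is convex in $a$ when $\gamma\le1$, and has a negative second derivative at $a=0$ when $\gamma>1$. Thus $\Pi(\gamma)=1+\gamma$ exactly when the SNR is at most 0 dB, and the infimum is then approached by ever coarser quantization. Above 0 dB it is attained at a finite $\tau$. In both cases, the upper bound in (13) needs only the sample mean of the dithered quantized observations.

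## V. Relaxing the Concavity Constraint

We now minimize over all designs. Let

$$\ell_d:=\Big(\frac{\kappa d^2\ln d}3\Big)^{1/3},\qquad \epsilon_d:=\frac{3\ell_d}d=\Big(\frac{9\kappa\ln d}d\Big)^{1/3}. \tag{15}$$

*Theorem 2:* Fix $\gamma\in(0,\infty]$ and let $d\to\infty$.

a) The infimum of the per-bit CRLB over all designs is

$$C_b^*=C_0\big[1+(1+o(1))\,\epsilon_d\big]. \tag{16}$$

b) If $\gamma<\infty$, every sequence of designs with $C_b\le C_0[1+(1+o(1))\epsilon_d]$ uses $\ell_d/\ln2$ bits per sensor.

*Proof:* See Appendix D, which combines Proposition 2 with Propositions 3 and 4 below.

The tradeoff can be described informally as follows. A message of $t$ nats loses a fraction of about $t/d$, because describing one observation more finely has diminishing returns. It loses a further fraction of about $\sqrt{2\kappa\ln t/t}$, because the sensor does not know $\theta$ and must leave a safety margin. The sum is smallest near $t=\ell_d$. Proposition 2 accounts for the first loss, and we next show that the second is unavoidable.

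### A. The Cost of Not Knowing the Parameter

Let $\mathcal G$ be the $\sigma$-field generated by $(S,x,M)$, which is everything the sensor knows. Since the seed is independent of $\theta$,

$$\theta=\kappa x+\sqrt\kappa\,G,\qquad G\sim\mathcal N(0,I)\ \text{independent of }\mathcal G. \tag{17}$$

Put $\bar y:=\mathrm E[y|\mathcal G]$, $\mu:=\mathrm E[v|\mathcal G]$ and $V:=\kappa\|\mu\|^2$.

*Proposition 3:* The following hold for every $d\ge3$, every finite $\gamma$, and every design.

a) The remainder $r$ defined by $y=\bar y-\sqrt\kappa\,\mu^TG+r$ satisfies

$$\mathrm Er^2\le\mathrm E\|v-\mu\|^2\le8(H-\bar j). \tag{18}$$

b) For each $\delta\in(0,1)$, there is a constant $V_\delta$ depending only on $\delta$ such that

$$\ell-H+216\,\delta\,\Omega\ \ge\ (1-\delta)\,\mathrm E\big[\sqrt{V\ln V}\,\mathbf 1\{V\ge V_\delta\}\big]. \tag{19}$$

*Proof:* See Appendix C.

Part a) is the key step. It says that the log-likelihood of any efficient design is nearly affine in $\theta$ under the sensor's posterior. From the sensor's point of view, $y$ is therefore nearly Gaussian with variance $V$. By (9), $y$ can rarely exceed the message length by much, and this forces the margin in part b). Variable-length coding cannot remove the margin, because the length is $\mathcal G$-measurable.

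### B. A Design That Attains the Bound

The construction uses the Poisson matching method of Li and Anantharam [15]. We also constrain the component of the quantization error whose effect the sensor can predict, in the spirit of [16]. Set

$$R:=\ell_d,\qquad \eta:=1-e^{-2R/d},\qquad \tau^2:=\frac{1-\eta}\eta,\qquad L:=\ln d,$$

$$k_c:=\Big\lceil\frac{R+\sqrt{2cR\ln R}+\sqrt R}{\ln2}\Big\rceil,\qquad c\in\{\kappa,1\}. \tag{20}$$

**[S1]** The seed contains a unit-intensity Poisson process $\{(u_i,t_i)\}$ on $\mathbf R^d\times(0,\infty)$. Each point is labeled with an independent infinite string of fair bits. The seed also declares the sensor *plain* with probability $d^{-1/2}$, and *tilted* otherwise. If $\gamma=\infty$, all sensors are plain.

**[S2]** Let $q(\cdot|x)$ be the density of $x+\tau z$. Here $z$ is standard normal for a plain sensor, and standard normal conditioned on $z^Tx\le0$ for a tilted sensor. The sensor selects the point that minimizes $t_i/q(u_i|x)$.

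**[S3]** A plain sensor sends the first $k_1$ bits of the selected label. A tilted sensor sends one bit indicating whether $\|x\|^2\le(1+\gamma)(d+L\sqrt d)$. It then sends the first $k_\kappa$ bits of the label if this inequality holds, and the first $k_1$ bits otherwise.

*Proposition 4:* For fixed $\gamma\in(0,\infty]$, the design [S1]–[S3] satisfies

$$\frac{C_b}{C_0}\le1+\frac Rd+\sqrt{\frac{2\kappa\ln R}R}+O(R^{-1/2})=1+(1+o(1))\,\epsilon_d. \tag{21}$$

*Proof:* See Appendix E.

The design for $\gamma=\infty$ has fixed-length messages, so its guarantee holds at every SNR simultaneously. By Theorem 1, concave designs at high SNR and large $d$ need about $\ln\gamma$ times as many bits for the same CRLB.

## VI. Comparison With Interactive Protocols

An *interactive protocol* has finitely many sensors and a public seed. Given the seed, it is a binary tree that terminates on every input. Each internal node names a sensor and a Borel set. That sensor broadcasts one bit indicating whether its observation lies in the set, and the bit selects the next node. Sensors may speak repeatedly, and feedback is free. Private randomization is covered by including it in the seed, which can only increase the Fisher information.

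The per-bit CRLB of a protocol is (3), computed with the total number of bits and the Fisher matrix of the whole transcript. In Definition 2, $|M|$ becomes the total number of bits sent by a sensor, and both sides of (4) are summed over the sensors. Let

$$\ell_d^F:=\tfrac12\sqrt{d\ln d},\qquad \epsilon_d^F:=\sqrt{\ln d/d}. \tag{22}$$

*Theorem 3:* Fix $\gamma\in(0,\infty)$ and let $d\to\infty$. The infimum of the per-bit CRLB over interactive protocols is

$$C_b^F=C_0\big[1+(1+o(1))\,\epsilon_d^F\big], \tag{23}$$

and one round of feedback suffices to attain this expansion. Every sequence of protocols attaining it uses $\ell_d^F/\ln2$ bits per sensor.

*Proof:* See Appendix F.

Feedback replaces the margin of Section V by a loss of $\frac12\ln t$ nats per message, the same form as the redundancy of ordinary lossy compression [24]. The leading term $C_0$ is unchanged, but the optimum message becomes polynomially shorter.

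## VII. Concluding Remarks

For a Gaussian mean of growing dimension and a fixed SNR, we found the first two terms of the minimum per-bit CRLB and the message length that they force. Up to explicit constants, this length is $(d^2\ln d)^{1/3}$ without feedback and $(d\ln d)^{1/2}$ with feedback. Without feedback, the SNR enters both the second term and the length only through the bounded factor $\kappa^{1/3}$. Requiring a concave log-likelihood instead multiplies the leading term by $\Pi(\gamma)$, which is unbounded.

Theorems 2 and 3 are asymptotic and do not identify the optimum quantizer for small $d$. Our constructions also use shared randomness and unstructured codebooks. Whether (16) can be attained with polynomial-time encoding and estimation remains open.

## Appendix A
## Proof of Proposition 1

Part a) follows from the multivariate van Trees inequality [11]. For the prior $W$ and total Fisher matrix $J_{\rm tot}$, it reads $\mathrm E\|\hat\theta-\theta\|^2\ge d^2/(\mathrm E\operatorname{tr}J_{\rm tot}+d/\gamma)$.

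For part b), we use the classical one-step estimator. Let $N_0=\lceil N^{2/3}\rceil$ pilot sensors apply a dithered unit-step uniform quantizer to each coordinate. They cost $O(N_0)$ bits on average. Let $\tilde\theta$ be the mean of their reconstructions. The error $e:=\theta-\tilde\theta$ is an average of $N_0$ independent centered sub-Gaussian vectors whose law does not depend on $\theta$.

Let $\tilde v_n$ be the score of the $n$th regular message, evaluated at $\tilde\theta$, and set

$$\hat\theta:=\tilde\theta+J^{-1}(\tilde\theta)\,\frac1N\sum_n\tilde v_n.$$

Condition on $\tilde\theta$, and put $\tilde w=x-\tilde\theta$. The likelihood ratio of $\theta$ to $\tilde\theta$ is $\Lambda=\exp(e^T\tilde w-\|e\|^2/2)$. Under $\tilde\theta$,

$$\mathrm E_{\tilde\theta}(\Lambda-1)^2=\exp(\|e\|^2)-1,\qquad \mathrm E_{\tilde\theta}(\Lambda-1-e^T\tilde w)^2=\exp(\|e\|^2)-1-\|e\|^2.$$

Also under $\tilde\theta$, the score is a conditional mean of $\tilde w$. It therefore has mean zero and a bounded fourth moment, and $\mathrm E_{\tilde\theta}[\tilde v\tilde w^T]=J(\tilde\theta)$. Since $J^{-1}$ is uniformly bounded, the Cauchy–Schwarz inequality gives

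$$\mathrm E_\theta\tilde v=J(\tilde\theta)e+O\big(\|e\|^2\exp(\|e\|^2)\big),$$

$$\mathrm E_\theta\|J^{-1}(\tilde\theta)\tilde v\|^2=\operatorname{tr}J^{-1}(\tilde\theta)+O\big(\|e\|\exp(\|e\|^2)\big).$$

Add the conditional variance and squared bias, and average over $e$. Uniformly in $\theta$,

$$N\,\mathrm E_\theta\|\hat\theta-\theta\|^2\le\sup\operatorname{tr}J^{-1}+O(N_0^{-1/2})+O(N/N_0^2).$$

Since $N_b=N\bar N_t+o(N)$, the claim follows. □

## Appendix B
## Proofs of Lemma 1 and Proposition 2

*1) Lemma 1:* The assumption gives $y\ge D(\nu\|\varphi)$, where $D$ is relative entropy. For a given mean and covariance, this divergence is smallest when $\nu$ is Gaussian. This proves the first inequality in a). The second follows from $-a-\ln(1-a)\ge0$ for $a<1$.

For b), let $g$ be the $\mathcal N(v,(1+h)^{-1}I)$ density, and put $\xi:=y-\ln(g/\varphi)$. Then $\nu\le e^\xi g$, so

$$\mathrm E_\nu\xi\ge D(\nu\|g)\ge0. \tag{24}$$

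Direct calculation gives

$$y-\mathrm E_\nu\xi=\frac d2\ln(1+h)+j-\frac h2(d-\operatorname{tr}A)\ \ge\ j+\frac h2\operatorname{tr}A-\frac{dh^2}4.$$

It remains to show that $\mathrm E_\nu\xi\ge\frac12\ln j-2$ when $j>0$.

Under $g$, write $z=v+Z/\sqrt{1+h}$, with $Z$ standard normal and the first axis along $v$. Then

$$-\xi=\beta Z_1-\frac h{2(1+h)}Z_1^2+(\text{a function of }Z_2,\ldots,Z_d),\qquad \beta:=\frac{\|v\|}{\sqrt{1+h}}\ge\sqrt j.$$

On $\{Z_1\le\beta\}$, the derivative of this expression in $Z_1$ is at least $\beta/2$. Moreover, $\Pr\{Z_1>\beta\}\le1/(\beta\sqrt{2\pi})$. Under $g$, therefore, $\xi$ lies in any given unit interval with probability at most $3/(\beta\sqrt{2\pi})$. It follows that

$$\nu\{\xi\le t\}\le\frac3{\beta\sqrt{2\pi}}\sum_{k\ge0}e^{t-k}\le\frac{2e^t}\beta.$$

Thus, under $\nu$, $\xi$ stochastically dominates $\ln(\beta/2)$ minus a unit exponential variable. Hence $\mathrm E_\nu\xi\ge\ln(\beta/2)-1\ge\frac12\ln j-2$.

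For c), take $h=0$ and put $c:=y-j$. Then $\xi=c-v^T(z-v)$, and (24) gives $D(\nu\|g)\le c$. The half-space $B=\{v^T(z-v)>0\}$ has $g$-measure $\frac12$. Pinsker's inequality and $\nu\le e^\xi g$ give

$$\frac12-\sqrt{\frac c2}\ \le\ \nu(B)\ \le\ \frac{e^c}{\|v\|\sqrt{2\pi}}.$$

If $\|v\|\ge1$ and $c<0.01$, the left side exceeds $0.42$ and the right side is below $0.41$. This is a contradiction. □

*2) Proposition 2:* By (9), $\Omega\ge\mathrm E[\omega(y-\lambda)+(y-j)]$, and both summands are nonnegative. Suppose that $y-j<0.01$. Lemma 1-c) then gives $y<0.51$. Since $\lambda\ge\ln2$, we have $y-\lambda<-0.18$, and so $\omega(y-\lambda)>0.01$. This proves $\Omega\ge0.01$. Using $j\le y$,

$$\mathrm E|\lambda-j|=\Omega+2\mathrm E(j-\lambda)_+\le\Omega+2\mathrm Ee^{y-\lambda}\le\Omega+2\le201\,\Omega.$$

For (11), apply Lemma 1-b) with $h=\min(2j/d,1)$, which is a function of $(\theta,S,M)$. Let $\chi:=(\|w\|^2-d)/\sqrt d$. By (8),

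$$\mathrm E[h\operatorname{tr}A]=2\mathrm E[hj]-\mathrm E[\sqrt d\,h\chi].$$

Pointwise,

$$\sqrt d\,h\chi\le T\sqrt d\,h+\frac{dh^2}{2T}+\frac T2(\chi-T)_+^2.$$

Since $(\chi-T)_+\le\chi^2/(4T)$ and $\mathrm E\chi^4=12+48/d\le60$, the last term has mean at most $2/T$. Using $dh\le2j$, we obtain

$$\mathrm E\Big[\frac h2\operatorname{tr}A-\frac{dh^2}4\Big]\ge\Big(1-\frac1T\Big)\mathrm E\frac{hj}2-\frac{T\bar j}{\sqrt d}-\frac1T.$$

As $h/2=\psi(j)$, this proves (11). □

## Appendix C
## Proof of Proposition 3

*1) Part a):* We use the Föllmer drift. Its martingale property and its use in entropy inequalities are developed in [14], [10].

Realize $w=B_1$ for a standard Brownian motion $B$ independent of $(\theta,S)$, and put $x_t:=\theta+B_t$. With $P_t$ denoting convolution with $\mathcal N(0,tI)$, define for $0\le t<1$

$$\Psi_t:=\ln P_{1-t}f_{S,M}\le0,\qquad v_t:=\nabla\Psi_t(x_t).$$

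Then $\Psi_0(x_0)=-y$ and $v_0=v$.

Let $\mathcal F_t$ be generated by $\theta$, $S$, $M$ and $(B_u)_{u\le t}$. Given $(\theta,S,M)$, the path up to time $t$ has density $\exp[\Psi_t(x_t)-\Psi_0(\theta)]$ with respect to Wiener measure. By Girsanov's theorem, $dx_t=v_t\,dt+d\tilde B_t$ for an $\mathcal F_t$-Brownian motion $\tilde B$. Since $\partial_t\Psi+\frac12\Delta\Psi+\frac12\|\nabla\Psi\|^2=0$, Itô's formula gives

$$d\Psi_t(x_t)=\tfrac12\|v_t\|^2dt+v_t^Td\tilde B_t,\qquad dv_t=\nabla^2\Psi_t(x_t)\,d\tilde B_t. \tag{25}$$

The integrands have the representations

$$v_t=\frac{\mathrm E[B_1-B_t|\mathcal F_t]}{1-t},\qquad \nabla^2\Psi_t(x_t)=\frac{\operatorname{Cov}(B_1-B_t|\mathcal F_t)}{(1-t)^2}-\frac I{1-t}.$$

By Jensen's inequality, their second moments are bounded on compact subintervals of $[0,1)$. The stochastic integrals in (25) are therefore square-integrable martingales on those intervals.

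With $\|\cdot\|_F$ the Frobenius norm, define

$$F(t):=\mathrm E\|v_t-v\|^2=\int_0^t\mathrm E\|\nabla^2\Psi_u(x_u)\|_F^2\,du.$$

The martingale property gives $\mathrm E\|v_t\|^2=2\bar j+F(t)$. The first equation in (25), together with $\Psi_t\le0$, gives $\int_0^1\mathrm E\|v_t\|^2dt\le2H$. Hence, by Tonelli's theorem,

$$\int_0^1(1-t)F'(t)\,dt=\int_0^1F(t)\,dt\le2(H-\bar j). \tag{26}$$

We now condition on $\mathcal G$ instead. The pair $(S,M)$ is conditionally independent of $(\theta,B)$ given $x$. So, given $\mathcal G$, the vector $x_t$ is Gaussian with covariance

$$\frac{(\gamma+t)(1-t)}{1+\gamma}\,I\preceq(1-t)I,$$

and $\Psi_t$ is a fixed smooth function. The Gaussian Poincaré inequality, applied to each coordinate of $\nabla\Psi_t$, yields for almost every $t$

$$\mathrm E\big\|v_t-\mathrm E[v_t|\mathcal G]\big\|^2\le(1-t)F'(t).$$

Since $\mu$ is the best $\mathcal G$-measurable approximation of $v$,

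$$\mathrm E\|v-\mu\|^2\le\mathrm E\big\|v-\mathrm E[v_t|\mathcal G]\big\|^2\le2F(t)+2(1-t)F'(t).$$

Integrating over $t$ and using (26) proves the second inequality in (18).

Given $\mathcal G$, the remainder $r$ is a centered function of $G$ with gradient $\sqrt\kappa(\mu-v)$. A second application of the Poincaré inequality proves the first inequality in (18).

*2) Part b):* Let $u:=\lambda-\bar y$, which is $\mathcal G$-measurable, and let $Y:=-\sqrt\kappa\,\mu^TG$. Given $\mathcal G$, $Y$ is $\mathcal N(0,V)$. By convexity,

$$\mathrm E[\omega(y-\lambda)|\mathcal G]\ge\omega(-u)\ge(u-1)_+.$$

Thus (9) implies $\mathrm E(u-1)_+\le\ell-H$.

Next, $Y-u=y-\lambda-r$ and $t_+^2\le e^t$. From (9), (18) and (10),

$$\mathrm E(Y-u)_+^2\le2+16\,\Omega\le216\,\Omega.$$

It therefore suffices to prove that, for every real $u$ and all sufficiently large $V$,

$$(u-1)_++\delta\,\mathrm E\big[(Y-u)_+^2\,\big|\,\mathcal G\big]\ge(1-\delta)\sqrt{V\ln V}. \tag{27}$$

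This is immediate if $u-1\ge(1-\delta)\sqrt{V\ln V}$. Otherwise, let $Q$ be the standard normal tail function. For $V\ge1$, the conditional expectation is at least

$$V\Pr\{Y\ge u+\sqrt V\,|\,\mathcal G\}\ \ge\ V\,Q\big((1-\delta)\sqrt{\ln V}+2\big)\ =\ V^{1-(1-\delta)^2/2-o(1)},$$

where $o(1)$ refers to $V\to\infty$. The limiting exponent exceeds $\frac12$, so (27) holds for $V\ge V_\delta$. □

## Appendix D
## Proof of Theorem 2

Proposition 4 gives the upper bound in (16). For the converse, first let $\gamma<\infty$. All error terms below are uniform over designs.

For $t\ge t_0:=d^{1/4}$, define

$$\phi_d(t):=\psi(t)+\sqrt{2\kappa\ln t/t}.$$

By (15), $\phi_d(c\ell_d)/\epsilon_d\to(c+2c^{-1/2})/3$ uniformly for $c$ in compact subsets of $(0,\infty)$. This limit has its unique minimum, equal to one, at $c=1$. The first summand of $\phi_d$ is nondecreasing, and for large $d$ the second is decreasing on $[t_0,\infty)$. These monotonicities control $c$ outside a compact set. Hence, for each $\zeta>0$, there is $c_\zeta\in(0,1]$ such that

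$$\phi_d(t)\ge\epsilon_d\big[1-o(1)+c_\zeta\mathbf 1\{|t/\ell_d-1|>\zeta\}\big]\qquad\text{uniformly for }t\ge t_0. \tag{28}$$

Fix $\delta\in(0,1)$ and consider the event

$$\mathcal A:=\{\,j\ge t_0,\ \|v-\mu\|\le\delta\|v\|\,\}.$$

On $\mathcal A$, we have $V\ge2\kappa(1-\delta)^2j$. For large $d$, this implies $V\ge V_\delta$ and $\sqrt{V\ln V}\ge(1-\delta)^2\sqrt{2\kappa j\ln j}$.

Add (11) and (19), and use $1/T\le100\,\Omega/T$ and $T/\sqrt d=o(\epsilon_d)$. This gives

$$(1+216\delta+o(1))\,\Omega\ \ge\ (1-\delta)^3\,\mathrm E[j\phi_d(j)\mathbf 1_{\mathcal A}]-o(\epsilon_d)\,\bar j. \tag{29}$$

By (10) and (18), and because $t_0\epsilon_d\to0$,

$$\mathrm E[j\mathbf 1_{\mathcal A^c}]\le t_0+\frac{\mathrm E\|v-\mu\|^2}{2\delta^2}\le\Big(100t_0+\frac4{\delta^2}\Big)\Omega=o(\Omega/\epsilon_d). \tag{30}$$

Insert (28) and (30) into (29). Letting $d\to\infty$ and then $\delta\to0$, we conclude that

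$$(1+o(1))\,\Omega\ \ge\ \epsilon_d\Big[(1-o(1))\,\bar j+c_\zeta\,\mathrm E\big[j\,\mathbf 1\{|j/\ell_d-1|>\zeta\}\big]\Big]. \tag{31}$$

Together with (6), this proves a) for finite $\gamma$.

The per-bit CRLB of a design for $\gamma=\infty$ is at least its value for any finite $\gamma$. Letting $\kappa\uparrow1$ after $d\to\infty$ proves the remaining case of a).

Under the hypothesis of b), (6) gives $\Omega\le(1+o(1))\epsilon_d\bar j$. The last expectation in (31) is then $o(\bar j)$. Moreover,

$$\lambda\,\mathbf 1\{|\lambda/\ell_d-1|>2\zeta\}\ \le\ j\,\mathbf 1\{|j/\ell_d-1|>\zeta\}+\Big(2+\frac1\zeta\Big)|\lambda-j|. \tag{32}$$

Indeed, $\lambda\le j+|\lambda-j|$ always. If the left indicator is one and the right indicator is zero, then $|\lambda-j|\ge\zeta\ell_d\ge\zeta j/(1+\zeta)$.

By (10), the right side of (32) has mean $o(\bar j)=o(\ell)$. Since $\zeta$ is arbitrary, (4) follows. □

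## Appendix E
## Proof of Proposition 4

Fix $\theta$ and the type of the sensor. Until the last step, probabilities and expectations are taken at this $\theta$, and all estimates are uniform in $\theta$. We repeatedly use

$$\eta d\le2R,\qquad \eta d\sim2R,\qquad \eta L\sqrt d=o(\sqrt R),\qquad \sqrt\eta\,L^2=o(1).$$

*1) Recovering the selected point:* Let $U=x+\tau z$ be the selected point, and let $k$ be the number of label bits sent. Let $\pi_\theta$ be the $\mathcal N(\theta,\eta^{-1}I)$ density. Among the points whose labels begin with the transmitted bits, let $\hat U$ minimize $t_i/\pi_\theta(u_i)$. This auxiliary decoder knows $\theta$, and serves only to bound $J(\theta)$.

Given $x$, the minimum $t_*$ of $t_i/q(u_i|x)$ is a unit exponential variable independent of $U$, and $U$ has density $q(\cdot|x)$. Given also $(U,t_*)$, the other points form a unit-intensity Poisson process on $\{(u,t):t>t_*q(u|x)\}$. The expected number of them that have a matching label and beat $U$ at the decoder is at most $2^{-k}t_*q(U|x)/\pi_\theta(U)$. Thus, as in [15],

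$$\Pr\{\hat U\ne U\,|\,x,U\}\le2^{-k}\,\frac{q(U|x)}{\pi_\theta(U)}. \tag{33}$$

Since $\eta\tau^2=1-\eta=e^{-2R/d}$,

$$\ln\frac{q(U|x)}{\pi_\theta(U)}\le\ln2+R+\frac\eta2\big(\|w\|^2-\|z\|^2\big)+\sqrt{\eta(1-\eta)}\,w^Tz. \tag{34}$$

Put $\hat x:=x/\|x\|$, and let $\mathcal E$ be the event on which

$$\big|\|w\|^2-d\big|\le L\sqrt d,\qquad \big|\|z\|^2-d\big|\le L\sqrt d,\qquad |w^T\theta|\le L\|\theta\|,\qquad |z^T\hat x|\le L.$$

The conditioning in [S2] does not change the laws of $\|z\|$ and $|z^T\hat x|$. Gaussian and chi-square tail bounds therefore give $\Pr(\mathcal E^c)=O(1/d)$.

For a plain sensor, $w^Tz=\|w\|\xi$ with $\xi\sim\mathcal N(0,1)$. For a tilted sensor,

$$w^Tz=\|w_\perp\|\,\xi+(w^T\hat x)(z^T\hat x),$$

where $w_\perp$ is the component of $w$ orthogonal to $x$, and again $\xi\sim\mathcal N(0,1)$. On $\mathcal E$, the inequality $\|\theta\|\le\|x\|+\|w\|$ gives

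$$w^T\hat x=\frac{\|w\|^2+w^T\theta}{\|x\|}\ \ge\ \frac{\|w\|^2-L\|w\|}{\|x\|}-L\ \ge\ -L. \tag{35}$$

As $-L\le z^T\hat x\le0$, it follows that $(w^T\hat x)(z^T\hat x)\le L^2$. When the norm test in [S3] is passed, (35) also gives $w^T\hat x\ge\sqrt{d/(1+\gamma)}-O(L)$. In that case,

$$\|w_\perp\|^2\le\kappa d+O(L\sqrt d).$$

In the other cases we use $\|w\|^2\le d+L\sqrt d$.

Suppose that $\mathcal E$ holds, that $\xi\le\sqrt{\ln R}$, and that $k_c$ label bits are sent. Then (34) is at most $R+\sqrt{2cR\ln R}+o(\sqrt R)$. By (20), the right side of (33) is at most $e^{-\sqrt R/2}$ for large $d$. Since $\Pr\{\xi>\sqrt{\ln R}\}\le R^{-1/2}$, the event $\mathcal D:=\mathcal E\cap\{\hat U=U\}$ satisfies

$$\Pr(\mathcal D^c)=O(R^{-1/2}). \tag{36}$$

*2) The trace of the Fisher matrix:* Let $\hat w:=\eta(\hat U-\theta)$ if this vector has squared norm at most $4R$, and let $\hat w:=0$ otherwise. Since $v=\mathrm E[w|S,M]$ and $\hat w$ is a function of $(S,M)$,

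$$\operatorname{tr}J(\theta)=\mathrm E\|v\|^2\ge\mathrm E\big[2w^T\hat w-\|\hat w\|^2\big]. \tag{37}$$

On $\mathcal D$, the truncation is inactive for large $d$, and $\hat w=\eta w+\sqrt{\eta(1-\eta)}\,z$. There,

$$\begin{aligned}2w^T\hat w-\|\hat w\|^2&=(2\eta-\eta^2)\|w\|^2-\eta(1-\eta)\|z\|^2+2\sqrt\eta\,(1-\eta)^{3/2}\,w^Tz\\&\ge\eta d-3\eta L\sqrt d-2\sqrt\eta\,|w^Tz|.\end{aligned}$$

The conditioning in [S2] preserves expectations of even functions of $z$, so $\mathrm E(w^Tz)^2=d$. By (36), the event $\mathcal D$ contributes at least $\eta d-O(\sqrt R)$ to (37).

Now consider $\mathcal D^c$. Given the seed, $\hat w$ takes one of at most $2^{k_1+1}\le e^{2R}$ values $\hat w_m$. These values have norm at most $2\sqrt R$ and do not depend on $w$. A union bound gives

$$\Pr\Big\{\max_m|w^T\hat w_m|>2\sqrt R\,t\Big\}\le2e^{2R-t^2/2}.$$

Hence $\mathrm E(|w^T\hat w|-6R)_+=o(1)$. By (36), $\mathcal D^c$ contributes at least $-O(\sqrt R)$ to (37). For either type of sensor, we have shown that

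$$\operatorname{tr}J(\theta)\ge\eta d-O(\sqrt R). \tag{38}$$

*3) The per-bit CRLB:* The law of a plain quantizer is invariant under all isometries of $\mathbf R^d$, so its Fisher matrix is a multiple of $I$. The law of a tilted quantizer is invariant under orthogonal maps. Its Fisher matrix therefore acts as a scalar on $\theta^\perp$, and on all of $\mathbf R^d$ if $\theta=0$. Since $J\preceq I$, (38) shows that both scalars are at least $\eta':=\eta(1-O(R^{-1/2}))$.

The Fisher matrix of the full design is the mixture of those of the two types. It has $d-1$ eigenvalues that are at least $\eta'$, and its remaining eigenvalue is at least $\eta'/\sqrt d$. Thus

$$\sup_\theta\operatorname{tr}J^{-1}(\theta)\le\frac{d+\sqrt d}{\eta'}=\frac d\eta\big(1+O(R^{-1/2})\big).$$

For finite $\gamma$, we have $x\sim\mathcal N(0,(1+\gamma)I)$ under $W$, so the norm test fails with probability $O(1/d)$. Consequently

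$$\bar N_t\ln2\le R+\sqrt{2\kappa R\ln R}+O(\sqrt R).$$

For $\gamma=\infty$, the same bound holds directly by (20). Multiply the last two displays and use $2R/(\eta d)=1+R/d+O(R^2/d^2)$. This proves (21). □

## Appendix F
## Proof of Theorem 3

*1) Converse:* We use the standard product structure of transcripts (see, e.g., [4], [5]). Given the seed, the inputs that lead to a leaf form a product set. Given $\theta$, the seed and the transcript, the noises $w(n)$ are therefore independent. Call their conditional means $v_n$. The score of the transcript is $\sum_nv_n$, and for $n\ne k$,

$$\mathrm E[v_n^Tv_k]=\mathrm E[w(n)^Tw(k)]=0.$$

So the mean trace of the Fisher matrix is $\sum_n\mathrm E\|v_n\|^2$.

Let $S_n$ consist of the seed and the observations of all sensors other than $n$. Whether sensor $n$ ever speaks is determined by $S_n$. If it does not, then $v_n=0$. If it does, its possible bit strings are nonempty and prefix-free, because $S_n$ and those bits determine the path in the tree. They define a quantizer of $x(n)$. The cell of this quantizer is the $n$th factor of the product set, so its score is $v_n$.

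Choose $n$ with probability proportional to the probability that it speaks, condition on its speaking, and set $S=(n,S_n)$. Then $(\theta,S)$ is independent of $w(n)$, so Section III applies. The resulting $\ell$ and $2\bar j$ are the expected total number of nats and the mean Fisher trace, each divided by the expected number of speakers. In particular, the bound $C_b\ge C_0(1+\Omega/\bar j)$ remains valid.

For $t\ge t_0=d^{1/4}$, put

$$\phi_d^F(t):=\psi(t)+\frac{\ln t-4}{2t}.$$

By (22), $\phi_d^F(c\ell_d^F)/\epsilon_d^F\to(c+c^{-1})/2$ uniformly on compact subsets of $(0,\infty)$. For large $d$, the two summands have the same monotonicities as in Appendix D. Hence (28) holds for $(\phi_d^F,\ell_d^F,\epsilon_d^F)$.

Since $\ell\ge H$ and $T/\sqrt d=o(\epsilon_d^F)$, Proposition 2 yields

$$(1+o(1))\,\Omega\ge(1-o(1))\,\mathrm E\big[j\phi_d^F(j)\mathbf 1\{j\ge t_0\}\big]-o(\epsilon_d^F)\,\bar j.$$

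Also, $\mathrm E[j\mathbf 1\{j<t_0\}]\le100t_0\Omega=o(\Omega/\epsilon_d^F)$. Therefore (31) holds with $(\ell_d^F,\epsilon_d^F)$ in place of $(\ell_d,\epsilon_d)$. This proves the lower bound in (23). The statement about the number of bits per sensor follows from (32) exactly as before.

*2) Achievability:* Let $k=\lceil\ell_d^F/\ln2\rceil$ and $\ell=k\ln2$. Consider the design whose seed consists of $2^k$ independent uniform unit vectors $u_i$, and whose message is the index maximizing $u_i^Tx$. Let $J_0(\theta)$ be its Fisher matrix. It is continuous in $\theta$ by dominated convergence, and $J_0(0)$ is a multiple of $I$ by symmetry.

Let $\rho$ be the first coordinate of a uniform unit vector, and let $\rho_{\max}$ be the maximum of $2^k$ independent copies of $\rho$. At $\theta=0$, the Cauchy–Schwarz inequality and $\operatorname{var}\|w\|\le1$ give

$$\operatorname{tr}J_0(0)\ge\big(\mathrm E\,u_M^Tw\big)^2=(\mathrm E\|w\|)^2(\mathrm E\rho_{\max})^2\ge(d-1)(\mathrm E\rho_{\max})^2.$$

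Define $t>0$ by

$$-\frac d2\ln(1-t^2)=R':=\ell-\frac12\ln\ell-2\ln\ln d.$$

For large $d$, we have $1\le dt^2\le2\ell$ and $t\le\frac14$. The density of $\rho$ at $a$ is at least $c\sqrt d\,(1-a^2)^{d/2}$ for an absolute constant $c>0$. Integrating over $[t,t+1/(dt)]$ gives, with further absolute constants,

$$2^k\Pr\{\rho>t\}\ge c'\,\frac{e^{\ell-R'}}{t\sqrt d}\ge c''(\ln d)^2.$$

Thus $\Pr\{\rho_{\max}\le t\}\le d^{-2}$ for large $d$, and $\mathrm E\rho_{\max}\ge t-2d^{-2}$. It follows that $\operatorname{tr}J_0(0)\ge2R'-2R'^2/d-o(1)$. Hence

$$\frac{k\operatorname{tr}J_0^{-1}(0)}{C_0}=\frac{2\ell}{\operatorname{tr}J_0(0)}\le1+(1+o(1))\Big(\frac{\ln\ell}{2\ell}+\frac\ell d\Big)=1+(1+o(1))\,\epsilon_d^F. \tag{39}$$

Now fix $d$. Let $\lceil N^{2/3}\rceil$ pilot sensors produce $\tilde\theta$ as in Appendix A. Feed it back, and let $N$ further sensors apply the above design to $x(n)-\tilde\theta$. By the chain rule, the Fisher matrix of the transcript is at least $N\,\mathrm E_\theta J_0(\theta-\tilde\theta)$. This equals $N(J_0(0)+o(1))$ uniformly in $\theta$, and the expected number of bits is $Nk+o(N)$. As $N\to\infty$, the per-bit CRLB is therefore at most $k\operatorname{tr}J_0^{-1}(0)+o(1)$. With (39), this proves (23). □
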